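\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newlist{assumption}{enumerate}{1}
\setlist[assumption]{label=(A\arabic*),before=\itshape,font=\normalfont,resume,leftmargin=*,align=left}

\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
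\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Prioritized Inverse Kinematics: Worst-Case Feedback Gains and the Modular Lambda Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An and Lee keep a preconditioned prioritized inverse kinematics (PIK) solution away from singularities by feedback gains that grow geometrically along the hierarchy.
We determine how fast the gains of this solution must grow if the Euclidean norm of the regulation error is to be nonincreasing for every Jacobian whose singular values are at least $m_\Theta$.
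Let $w$ be the parameter of the preconditioner and $\omega=m_\Theta^2/(m_\Theta^2+w^2)$.
The ratio $1/\lambda$ between consecutive gains is sufficient for any number $l$ of tasks, where $\lambda$ is the modular lambda function at the nome $\omega$.
If all tasks have dimension at least two, this is optimal: up to factors depending only on $\omega$, the least spread of the gains is $\lambda^{-l}$ and the best worst-case relative decrease of the error in one linearized sampling step is $\lambda^l$.
For tasks of any dimensions, the least spread has a sharp threshold at $w=\pi m_\Theta/\sqrt{\log l}$.
For nonlinear mechanisms with Lipschitz Jacobians and slowly moving targets, we obtain an explicit invariant tube inside a given nonsingular region and an explicit sampling period.
The proofs rest on a sharp two-point Schwarz lemma for matrix functions with bounded inverse.
\end{abstract}

\section{Introduction}

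\IEEEPARstart{P}{rioritized} inverse kinematics (PIK) computes one joint velocity for an ordered list of tasks in such a way that no task disturbs those above it.
The protection works in one direction only.
Unless it is compensated exactly, as in the recursion of Siciliano and Slotine \cite{Siciliano1991}, the motion commanded by a task acts as a disturbance on every task below it.
The error dynamics is then a cascade, and the feedback gains decide whether an error is amplified on its way down.
This matters because a large transient can carry the mechanism into a singularity, whereas a large gain forces a short sampling period.

Antonelli \cite{Antonelli2009} gave Lyapunov conditions on the gains for regulation.
An and Lee \cite{An2019a} showed that, for a class of PIK solutions, the tasks converge with arbitrary positive gains as long as the joint trajectory avoids singularities.
Falco and Natale \cite{Falco2011} related the gain, the sampling period, and the region of attraction for a single task.
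For several tasks, Marti-Saumell et al.\ \cite{Marti2020} required the Euclidean norm of the linearized error to decrease at each step, and computed gains online by semidefinite programming.
However, this does not tell how large the gains become, and they left the region of attraction open.
An and Lee \cite{An2019b} confined the joint trajectory to a nonsingular region by confining each task error to a ball.
For their preconditioned solution \cite[Sec.~V-B]{An2019b}, they use the gains
\begin{equation}
\label{eqn:old_gains}
k_a=k_1\left(1+\frac{\theta\sqrt{m(1-\omega)}}{\theta'\omega}\right)^{a-1},
\end{equation}
where $m$ is the total task dimension, $\theta'<\theta$ are radii, and $\omega\in(0,1)$ is a lower bound on the squared singular values of the preconditioned Jacobian, which are at most one.
They observed that the growth of the gains limits the number of tasks in discrete time and that preconditioning relaxes the limit.
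However, \eqref{eqn:old_gains} is only sufficient, and its ratio itself grows with $m$.
It is natural to ask what one more priority level really costs when nothing but $\omega$ is known.
We have not found this question in the literature.

In this paper, we answer it for the same PIK solution, with the error measured in the Euclidean norm as in \cite{Marti2020}.
The gain ratio $1/\lambda(\omega)$, where
\begin{equation}
\label{eqn:lambda}
\lambda(\omega)=16\omega\prod_{j=1}^\infty\left(\frac{1+\omega^{2j}}{1+\omega^{2j-1}}\right)^8
\end{equation}
is the modular lambda function, makes the regulation error nonincreasing for any number of tasks.
If the tasks have dimension at least two, no smaller ratio does so.
The optimal ratio is remarkably close to one.
At $\omega=1/2$ it is about $1.0000105$, while the ratio in \eqref{eqn:old_gains} exceeds $7$ for $m=20$.

The problem is one of diagonal stability \cite{Kaszkurewicz2000} for all Cholesky factors with a given condition number.
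The closest matrix results known to us are the logarithmic perturbation bound of Edelman and Mascarenhas \cite{Edelman1995}, which depends on the dimension, and the estimates for operators with bounded norm and bounded inverse \cite{Pascoe2025}\cite{Putinar2026}, which concern functions of one operator.
We need to compare two noncommuting values of a matrix function.
For this we combine two known ideas: the eigenvalues of the cosquare $\bB^{-T}\bB$ control the numerical range of $\bB$ \cite{DePrima1974}, and the spectral radius obeys a Schwarz lemma \cite{Vesentini1968}\cite{Bharali2006}.
Our extremal example was suggested by the relation between the relative gain array and the condition number of a $2\times2$ matrix \cite{Grosdidier1985}.

Section \ref{sec:pik} formulates the problem.
Section \ref{sec:continuous} proves the Schwarz lemma, finds the optimal gains, and examines tubes of other shapes.
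Section \ref{sec:discrete} determines the order of the best contraction per sampling step and treats the sampled nonlinear system.
Section \ref{sec:preconditioning} finds how small the parameter of the preconditioner has to be, and Section \ref{sec:conclusion} concludes.

\section{Prioritized Inverse Kinematics}
\label{sec:pik}

\subsection{Error Dynamics}

Consider $l\ge2$ tasks of dimensions $m_1,\dots,m_l$, with $m=m_1+\dots+m_l\le n$.
Let $\bff:\mathbb{R}^n\to\mathbb{R}^m$ be the forward kinematic function, $\bF_q$ its Jacobian, $\bp(t)$ the desired task trajectory, and $\be=(\be_1,\dots,\be_l)=\bp(t)-\bff(\bq)$ the task error.
Given an invertible preconditioner $\bR(\bq)$ and a point where $\bF_q$ has rank $m$, factor
\begin{equation*}
\bJ=\bF_q\bR^{-1}=\bC\hat{\bJ},
\end{equation*}
where $\bC$ is lower triangular with positive diagonal and $\hat{\bJ}\hat{\bJ}^T=\bI$.
Partition $\bC=[\bC_{ab}]$ by tasks, and put $\bC_D=\diag(\bC_{11},\dots,\bC_{ll})$ and $\bK=\diag(k_1\bI_{m_1},\dots,k_l\bI_{m_l})$ with $k_a>0$.
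The PIK solution of \cite[Sec.~V-B]{An2019b} is
\begin{equation}
\label{eqn:pik}
\bu=\bR^{-1}\hat{\bJ}^T\bC_D^T(\dot{\bp}+\bK\be).
\end{equation}
Along $\dot{\bq}=\bu$ we have
\begin{equation}
\label{eqn:error}
\dot{\be}=-\bA\bK\be+(\bI-\bA)\dot{\bp},\qquad \bA=\bC\bC_D^T.
\end{equation}

For $\omega\in(0,1)$, let $\cC(\omega)$ be the set of real lower triangular $m\times m$ matrices with positive diagonal such that
\begin{equation*}
\omega\bI\le\bC\bC^T\le\bI.
\end{equation*}
The diagonal blocks of $\bC^{-1}$ are $\bC_{aa}^{-1}$, so the singular values of $\bC_D$ also lie in $[\sqrt\omega,1]$.
Hence $\|\bA\|\le1$ and $\bA_{aa}\ge\omega\bI$.
All norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$.

This set describes exactly what preconditioning achieves.
The preconditioner of \cite{An2014}\cite{An2019b} is the Cholesky factor in
\begin{equation}
\label{eqn:preconditioner}
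\bR^T\bR=\bF_q^T\bF_q+w^2\bI,\qquad w>0.
\end{equation}
With $\bG=\bF_q\bF_q^T$, it gives $\bC\bC^T=\bG(\bG+w^2\bI)^{-1}$ and $\|\bR^{-1}\hat{\bJ}^T\|^2=\|(\bG+w^2\bI)^{-1}\|$.
Thus $\sigma_{\min}(\bF_q)\ge m_\Theta$ implies $\bC\in\cC(\omega)$ and $\|\bR^{-1}\hat{\bJ}^T\|\le M_R$ with
\begin{equation}
\label{eqn:omega}
\omega=\frac{m_\Theta^2}{m_\Theta^2+w^2},\qquad M_R^2=\frac{1}{m_\Theta^2+w^2}.
\end{equation}
Conversely, every $\bC\in\cC(\omega)$ with $\|\bC\|<1$ comes from a linear $\bff$ with $\sigma_{\min}(\bF_q)\ge m_\Theta$: take $\bG=w^2\bC\bC^T(\bI-\bC\bC^T)^{-1}$.
Such $\bC$ are dense in $\cC(\omega)$.
The case without preconditioning is covered as well.
If the singular values of $\bF_q$ lie in $[m_\Theta,M_\Theta]$, then the normalization $\bR=M_\Theta\bI$ gives $\omega=m_\Theta^2/M_\Theta^2$.

\subsection{Problem Statement}

Write $\sym\bX=(\bX+\bX^T)/2$, and call a real matrix $\bX$ \emph{accretive} if $\sym\bX\ge0$.
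Sums, inverses, congruences, and principal submatrices of accretive matrices are accretive.
We call $\bK$ \emph{admissible} if $\bA\bK$ is accretive for every $\bC\in\cC(\omega)$.
By \eqref{eqn:error}, this says that $\|\be\|$ never increases when $\bp$ is constant, however $\bC$ moves in $\cC(\omega)$.
We want to find the least spread of admissible gains and the best contraction factor of one linearized step of length $\eta$:
\begin{align*}
\Gamma_l&=\inf_{\bK\text{ admissible}}\ \max_{a,b}\frac{k_a}{k_b},\\
\beta_l&=\inf_{\bK}\max_{\bC\in\cC(\omega)}\|\bI-\eta\bA\bK\|.
\end{align*}
Both depend on $\omega$ and on the task dimensions, but not on $\eta$.
Throughout the paper,
\begin{equation*}
l'=\begin{cases}l,&\text{if all }m_a\ge2,\\ \lfloor l/2\rfloor,&\text{otherwise,}\end{cases}
\end{equation*}
and $c$ denotes positive constants that depend only on $\omega$.

We use the following facts on elliptic functions \cite[Chs.~20, 22, 23]{NIST2010}.
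Put $h=\log(1/\omega)$.
Let $\kappa$ be the Jacobi modulus with nome $\omega$ and let $\cK,\cK'$ be its quarter periods, so that $h=\pi\cK'/\cK$ and $\lambda=\kappa^2$.
Jacobi's product for the complementary modulus gives
\begin{equation}
\label{eqn:lambda_dual}
\lambda=\prod_{j=1}^\infty\tanh^8\frac{(2j-1)\pi^2}{2h},
\end{equation}
and hence $\log(1/\lambda)\sim16e^{-\pi^2/h}$ as $h\to0$.
For $0<\varphi\le\pi/2$, define
\begin{equation*}
\zeta(\varphi)=\kappa\sn(2\cK\varphi/\pi,\kappa).
\end{equation*}
Then $\zeta(\pi/2)^2=\lambda$ and $\zeta(\pi/4)^2=1-\sqrt{1-\lambda}$.
Since $\sn y\ge\tanh y$ on $[0,\cK]$ and $\cK'\ge\pi/2$, we have
\begin{equation}
\label{eqn:zeta_bound}
\zeta(\varphi)\ge\kappa\tanh(\pi\varphi/h).
\end{equation}
The first lemma below is Schwarz's map of an ellipse \cite[Ch.~VI]{Nehari1952}, combined with the descending Landen transformation \cite[\S22.7]{NIST2010}.

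\begin{lemma}
\label{lem:ellipse}
Let $\kappa_1$ and $\cK_1$ be the modulus and the quarter period with nome $\omega^2$.
The formula $\Psi(\sin y)=\sqrt{\kappa_1}\sn(2\cK_1y/\pi,\kappa_1)$ defines an odd conformal map of the ellipse
\begin{align*}
E&=\{\sin y\mid|\mathrm{Im}\,y|<h/2\}\\
&=\{s\mid|s-1|+|s+1|<\omega^{1/2}+\omega^{-1/2}\}
\end{align*}
onto the unit disk.
It is real and increasing on the real axis and extends conformally across the boundary.
Moreover, $\zeta(\varphi)=2x/(1+x^2)$ for $x=\Psi(\sin\varphi)$.
\end{lemma}

For a bounded holomorphic function $\bH(z)=\sum_j\bH_jz^j$ on the unit disk, let $\bT_l(\bH)=[\bH_{a-b}]_{a,b=1}^l$ be the lower triangular block Toeplitz matrix.
The map $\bT_l$ is multiplicative, and $\|\bT_l(\bH)\|\le\|\bH\|_\infty=\sup_{|z|<1}\|\bH(z)\|$ because $\bT_l(\bH)$ is a compression of multiplication by $\bH$ on the Hardy space.
For $z_0\in(0,1)$, put $b_{z_0}(z)=(z_0-z)/(1-z_0z)$.

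\begin{lemma}
\label{lem:toeplitz}
If $\alpha$ is scalar, $\alpha(0)\ne0$, and $\alpha(z_0)=0$, then $\|\bT_l(\alpha)^{-1}\|\ge z_0^{-l}/\|\alpha\|_\infty$.
\end{lemma}
\begin{proof}
The vector $\bv=(z_0^{-1},\dots,z_0^{-l})$ lists the first Taylor coefficients of $1/(z_0-z)$.
So $\bT_l(b_{z_0})\bv=(1,z_0,\dots,z_0^{l-1})$, which has norm $z_0^l\|\bv\|$.
Multiply by $\bT_l(\alpha/b_{z_0})$, whose norm is at most $\|\alpha\|_\infty$.
\end{proof}

\section{Continuous Time}
\label{sec:continuous}

Geometric gains act on $\bA$ by the familiar scaling of the $(a,b)$-th block by $z^{a-b}$.
We let $z$ be complex.
The bounds on the singular values then persist on the whole unit disk, and the gain problem becomes a problem of function theory.

\subsection{A Two-Point Schwarz Lemma}

Let $\cH(\omega)$ be the set of square matrix functions $\bH$ that are holomorphic near the closed unit disk, have real Taylor coefficients, and have all singular values in $[\sqrt\omega,1]$ on that disk.
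Fix $\bH\in\cH(\omega)$, $\varphi\in(0,\pi/2]$, and $z_0\in[0,\zeta(\varphi))$.
We locate the numerical range of $\bH(z_0)\bH(0)^T$.

We first place the two points symmetrically.
By Lemma \ref{lem:ellipse}, $z_0=2x/(1+x^2)$ with $0\le x<\Psi(\sin\varphi)$.
Define
\begin{gather*}
\tilde{\bH}(z)=\bH\left(\frac{z+x}{1+xz}\right),\qquad
\bB(z)=\tilde{\bH}(z)\tilde{\bH}(-z)^T,\\
\bS(z)=\bB(z)^{-T}\bB(z).
\end{gather*}
Then $\bB(x)=\bH(z_0)\bH(0)^T$, the matrix $\bB(0)$ is symmetric and positive definite, and $\bS(0)=\bI$.
For $|z|\le1$, the singular values of $\bB(z)$ lie in $[\omega,1]$.
Hence the eigenvalues of $\bS(z)$ lie in the annulus $\omega\le|\xi|\le1/\omega$.

Since $\Psi$ is odd, the formula $g(e^{2iy})=\Psi(\sin y)^2$ defines a holomorphic function near this annulus.
It satisfies $|g|\le1$ on the annulus and has a double zero at $1$.
Therefore
\begin{equation*}
\bN(z)=z^{-2}g(\bS(z))
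\end{equation*}
is holomorphic near the closed disk, and its spectral radius is at most one for $|z|=1$.
The same holds for $|z|<1$.
Indeed, the maximum principle bounds $|\tr\bN(z)^j|$ by the size of the matrix for every $j$.
So $\sum_jy^j\tr\bN(z)^j=\tr(\bI-y\bN(z))^{-1}$ has no pole in $|y|<1$.
We conclude that
\begin{equation}
\label{eqn:spectral_schwarz}
|g(\xi)|\le|z|^2\quad\text{for every eigenvalue $\xi$ of }\bS(z).
\end{equation}

Now let $z\in[0,x]$ be real.
Since $g(e^{2i\varphi})=\Psi(\sin\varphi)^2>z^2$, \eqref{eqn:spectral_schwarz} shows that $e^{2i\varphi}$ is not an eigenvalue of $\bS(z)$.
Thus the Hermitian matrix
\begin{align*}
\bM(z)&=\frac{e^{i\varphi}\bB(z)^T-e^{-i\varphi}\bB(z)}{2i}\\
&=\frac{e^{-i\varphi}}{2i}\bB(z)^T(e^{2i\varphi}\bI-\bS(z))
\end{align*}
is nonsingular on $[0,x]$.
As $\bM(0)=\sin\varphi\,\bB(0)>0$, it follows that $\bM(x)>0$.
Write $\bB=\bB(x)$.
Testing $\bM(x)$ on a complex vector $\bv\ne\mathbf{0}$ and on its conjugate gives
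\begin{equation}
\label{eqn:sector}
\sin\varphi\,\mathrm{Re}(\bv^*\bB\bv)>\cos\varphi\,|\mathrm{Im}(\bv^*\bB\bv)|.
\end{equation}

We draw two consequences.
First, $\bP=\sym\bB>0$ and $\bB=\bP^{1/2}(\bI+\bX)\bP^{1/2}$, where $\bX$ is real and skew-symmetric.
For $\varphi<\pi/2$, \eqref{eqn:sector} gives $\|\bX\|\le\tan\varphi$, so
\begin{equation*}
\omega^{-1}\bI\ge\sym\bB^{-1}=\bP^{-1/2}(\bI+\bX^T\bX)^{-1}\bP^{-1/2}\ge\cos^2\varphi\,\bP^{-1}.
\end{equation*}
Second, let $\bB=\bU\bP_0$ be the polar decomposition, so that $\|\bB-\bU\|\le1-\omega$.
If $\bU\bv=\xi\bv$, then $\bv^*\bB\bv=\xi\,\bv^*\bP_0\bv$, and $|\arg\xi|\le\varphi$ by \eqref{eqn:sector}.
Hence $|1-\xi\cos\varphi|\le\sin\varphi$, and $\|\bI-\cos\varphi\,\bU\|\le\sin\varphi$ because $\bU$ is normal.
Continuity in $z_0$ includes the endpoint, and we have proved the following.

\begin{lemma}
\label{lem:schwarz}
Let $\bH\in\cH(\omega)$, $0<\varphi\le\pi/2$, and $0\le z\le\zeta(\varphi)$.
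Then $\bB=\bH(z)\bH(0)^T$ satisfies
\begin{equation*}
\sym\bB\ge\omega\cos^2\varphi\,\bI,\qquad
\|\bI-\cos\varphi\,\bB\|\le\sin\varphi+1-\omega.
\end{equation*}
In particular, $\bH(z)\bH(0)^T$ is accretive for $0\le z\le\sqrt\lambda$.
\end{lemma}

Section \ref{sec:necessary} shows that the radius $\sqrt\lambda$ cannot be enlarged, even for $2\times2$ matrices.

\subsection{Sufficient Gains}
\label{sec:sufficient}

For $\bC\in\cC(\omega)$, let $\bC(z)$ be the block lower triangular matrix with blocks $z^{a-b}\bC_{ab}$.
It is a polynomial with $\bC(0)=\bC_D$, and its inverse is the polynomial obtained in the same way from $\bC^{-1}$.
For $|z|=1$, $\bC(z)$ is unitarily similar to $\bC$.
The maximum principle, applied to $\bC(z)$ and $\bC(z)^{-1}$, gives $\bC(\cdot)\in\cH(\omega)$.
Note also that
\begin{equation}
\label{eqn:scaling}
\bC(z)\bC_D^T=\bW_z\bA\bW_z^{-1},\quad\bW_z=\diag(z^{a-1}\bI_{m_a}).
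\end{equation}

Fix $\varphi\in(0,\pi/2]$, write $\zeta=\zeta(\varphi)$, and assume
\begin{assumption}
\item\label{ass:gains} $r_a=\zeta^{-1}\sqrt{k_a/k_{a+1}}\le1$ for $1\le a<l$.
\end{assumption}
Put $r_0=r_l=0$ and
\begin{equation*}
\mu_a=\omega\cos^2\varphi+\omega\sin^2\varphi\,(1-r_{a-1})(1-r_a).
\end{equation*}
By Lemma \ref{lem:schwarz}, the matrix $\bP=\sym(\bC(\zeta)\bC_D^T)-\omega\cos^2\varphi\,\bI$ is positive semidefinite.
Its diagonal blocks satisfy $\bP_{aa}\ge\omega\sin^2\varphi\,\bI$.
For $a\ge b$, the $(a,b)$-th block of
\begin{equation*}
\bP'=\sym(\bK^{-1/2}\bA\bK^{1/2})-\omega\cos^2\varphi\,\bI
\end{equation*}
is $r_b\cdots r_{a-1}\bP_{ab}$.

Cut the list of tasks between $a$ and $a+1$ with probability $1-r_a$, independently for each $a$, and delete the blocks of $\bP$ that join different pieces.
The expectation of the resulting matrix is $\bP'$.
Each piece contributes a positive semidefinite principal submatrix, and the $a$-th task forms a piece by itself with probability $(1-r_{a-1})(1-r_a)$.
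Evaluating at $\bK^{1/2}\be$, we obtain
\begin{equation}
\label{eqn:coercivity}
Q(\be)=\langle\be,\bA\bK\be\rangle\ge\sum_{a=1}^l\mu_ak_a\|\be_a\|^2.
\end{equation}
So $\bK$ is admissible.
With $\rho=\min_a\mu_ak_a$ and $\eta_*=\min_a\mu_a/k_a$, we have
\begin{equation}
\label{eqn:two_bounds}
Q(\be)\ge\rho\|\be\|^2,\qquad Q(\be)\ge\eta_*\|\bK\be\|^2.
\end{equation}
The choice $\varphi=\pi/2$ and $k_a=k_1\lambda^{1-a}$ gives $\Gamma_l\le\lambda^{1-l}$.

\subsection{Necessary Gains}
\label{sec:necessary}

We construct one matrix in $\cC(\omega)$ that forces the same growth on every choice of gains.
Let $x=\Psi(1)$ and $s(z)=\Psi^{-1}(b_x(z))$.
This function maps the disk conformally onto $E$, is univalent near the closed disk, and decreases on the real diameter.
Since $\kappa=2x/(1+x^2)$, we have $b_x(\kappa)=-x$.
Therefore
\begin{equation*}
s(0)=1,\qquad s(\kappa)=-1.
\end{equation*}
The functions $(1+s)/(2b_\kappa)$ and $(1-s)/(2z)$ are thus holomorphic and free of zeros near the closed disk, and they are positive at $0$.
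Let $o_1$ and $o_2$ be their square roots that are positive at $0$, and define
\begin{equation*}
\bH_*(z)=\omega^{1/4}\begin{bmatrix}b_\kappa o_1&-zo_2\\o_2&o_1\end{bmatrix}.
\end{equation*}
Its Taylor coefficients are real, and $\det\bH_*=\sqrt\omega$ identically.
For $|z|=1$, the point $s(z)$ is on the boundary of $E$, so
\begin{equation*}
\|\bH_*(z)\|_F^2=\sqrt\omega\,(|1+s|+|1-s|)=1+\omega.
\end{equation*}
The singular values on the circle are therefore exactly $1$ and $\sqrt\omega$.
Hence $\bH_*\in\cH(\omega)$.
Also, $\bH_*(0)$ is lower triangular with positive diagonal.
It follows that $\bT_{l'}(\bH_*)$ is lower triangular with positive diagonal and has its singular values in $[\sqrt\omega,1]$.

If all $m_a\ge2$, place this matrix on the first two coordinates of the tasks.
Otherwise, place it on the first coordinates of the first $2l'$ tasks.
Complete it by the identity to a matrix $\bC_*\in\cC(\omega)$.
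In both cases the first row of $\bH_*(0)$ has a zero second entry.
So the principal submatrix of $\bA$ on the odd-numbered coordinates of $\bT_{l'}(\bH_*)$ is
\begin{equation*}
\bar{\bA}=\bT_{l'}(\alpha),\qquad\alpha(z)=[\bH_*(z)]_{11}[\bH_*(0)]_{11}.
\end{equation*}
Here $\|\alpha\|_\infty\le1$ and $\alpha(0)\ge\omega$.
The only zero of $\alpha$ in the closed disk is a simple zero at $\kappa$, and $\alpha<0$ on $(\kappa,1]$.
This already shows that the radius $\sqrt\lambda$ in Lemma \ref{lem:schwarz} is sharp.
Expand $\alpha(0)/\alpha(z)=\sum_j\gamma_jz^j$.
Subtracting the pole gives
\begin{equation}
\label{eqn:gamma}
\lim_{j\to\infty}\kappa^j\gamma_j=-\frac{\alpha(0)}{\kappa\alpha'(\kappa)}\ne0.
\end{equation}

Suppose that $\bA\bK$ is accretive for $\bC=\bC_*$.
Let $\bar{\bK}=\diag(\bar k_1,\dots,\bar k_{l'})$ list the gains of the coordinates in $\bar{\bA}$.
Then $\bar{\bA}\bar{\bK}$ is accretive, and so is its inverse $\bar{\bK}^{-1}\bT_{l'}(1/\alpha)$.
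For $a>b$, the inverse has the principal submatrix
\begin{equation*}
\frac{1}{\alpha(0)}\begin{bmatrix}1/\bar k_b&0\\\gamma_{a-b}/\bar k_a&1/\bar k_a\end{bmatrix}.
\end{equation*}
This submatrix is accretive only if
\begin{equation}
\label{eqn:necessary}
\bar k_a/\bar k_b\ge\gamma_{a-b}^2/4.
\end{equation}
By \eqref{eqn:gamma}, \eqref{eqn:necessary}, and $\Gamma_l\ge1$, we have $\Gamma_l\ge c\lambda^{-l'}$.
We shall also need a bound that is explicit in $\omega$.
Lemma \ref{lem:toeplitz} and \eqref{eqn:necessary} give
\begin{equation}
\label{eqn:uniform}
\kappa^{-l'}\le\|\bar{\bA}^{-1}\|\le\frac1\omega\sum_{j<l'}|\gamma_j|\le\frac{2l'\sqrt{\Gamma_l}}{\omega}.
\end{equation}

\subsection{Trajectory Existence}

We return to the nonlinear system.
Following the idea of \cite{An2019b}, we assume that the boundary of a nonsingular region cannot be reached with a small task error:
\begin{assumption}
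\item\label{ass:regularity} $\bF_q$ is Lipschitz on $\mathbb{R}^n$ with constant $L_F$, and $\bp$ is continuously differentiable with $\|\dot{\bp}(t)\|\le\psi(t)$ for a nonincreasing function $\psi$;
\item\label{ass:region} there are an open set $\Theta\subset\mathbb{R}^n$ and $\theta>0$ such that $\|\be(t,\bq)\|\ge\theta$ for $t\ge t_0$ and $\bq\in\mathrm{bd}(\Theta)$; on $\Theta$, $\bR^{-1}$ is locally Lipschitz, $\bC\in\cC(\omega)$, and $\|\bR^{-1}\hat{\bJ}^T\|\le M_R$;
\item\label{ass:initial} $\bq_0\in\Theta$, $\|\be(t_0,\bq_0)\|<\theta$, $\rho>0$, and $6\psi(t_0)\le\rho\theta$.
\end{assumption}
For the preconditioner \eqref{eqn:preconditioner}, the conditions on $\Theta$ in the second half of \ref{ass:region} follow from $\sigma_{\min}(\bF_q)\ge m_\Theta$.

The Cholesky factor depends smoothly on a positive definite matrix.
So $\bu$ is continuous and locally Lipschitz in $\bq$ on $\Theta$, and there is a unique maximal solution in $\Theta$, defined on some $[t_0,t_1)$.
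By \eqref{eqn:error} and \eqref{eqn:two_bounds}, $\langle\be,\dot{\be}\rangle\le-\rho\|\be\|^2+2\psi\|\be\|$.
Hence
\begin{equation}
\label{eqn:continuous_bound}
\|\be(t)\|\le e^{-\rho(t-t_0)}\|\be(t_0)\|+2\int_{t_0}^te^{-\rho(t-\tau)}\psi(\tau)d\tau.
\end{equation}
The right side is at most $\max\{\|\be(t_0)\|,\theta/3\}<\theta$.
If $t_1$ were finite, then $\bu$ would be bounded along the solution and $\bq(t)$ would have a limit at $t_1$.
By \ref{ass:region}, this limit is not in $\mathrm{bd}(\Theta)$, which contradicts maximality.

Together, the last three subsections prove our main result.

\begin{theorem}
\label{thm:continuous}
Let $\omega\in(0,1)$ and $\lambda=\lambda(\omega)$.
\begin{enumerate}
\item For any number and any dimensions of tasks, gains with $k_{a+1}\ge k_a/\lambda$ are admissible. More precisely, \ref{ass:gains} implies \eqref{eqn:coercivity} for every $\bC\in\cC(\omega)$.
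\item The least spread satisfies
\begin{equation*}
c\lambda^{-l'}\le\Gamma_l\le\lambda^{1-l}.
\end{equation*}
In particular, for tasks of dimension at least two, geometric gains are admissible for every $l$ if and only if their ratio is at least $1/\lambda$.
\item Under \ref{ass:gains} to \ref{ass:initial}, $\dot{\bq}=\bu$ has a unique solution on $[t_0,\infty)$ with $\bq(t_0)=\bq_0$. It stays in $\Theta$ and satisfies $\|\be\|<\theta$ and \eqref{eqn:continuous_bound}.
\end{enumerate}
\end{theorem}

\subsection{Other Solutions and Other Tubes}

The same ratio serves the solution that applies a damped pseudoinverse to each projected Jacobian.
In it, $\bC_D^T$ in \eqref{eqn:pik} is replaced by $\bC_D^T\bL$, and so $\bA$ is replaced by $\bA\bL$.

\begin{corollary}
\label{cor:damped}
Let $\bL=(\bC_D\bC_D^T+\delta^2\bI)^{-1}$ with $\delta\ge0$.
If $k_{a+1}\ge k_a/\lambda$ for all $a$, then $\bA\bL\bK$ is accretive for every $\bC\in\cC(\omega)$.
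If $\delta=0$ and all $m_a\ge2$, then any gains with this property have spread at least $c\lambda^{-l}$.
\end{corollary}
\begin{proof}
The inverse of $\bC(\kappa)\bC_D^T\bL$ is
\begin{equation*}
\bC_D\bC(\kappa)^{-1}+\delta^2(\bC(\kappa)\bC_D^T)^{-1}.
\end{equation*}
The first term is congruent to $\bC(\kappa)^T\bC_D$.
Both terms are therefore accretive, by Lemma \ref{lem:schwarz} for $\bC(\cdot)^T$ and $\bC(\cdot)$.
The random cuts of Section \ref{sec:sufficient} finish the first claim.

For $\delta=0$, the matrix $\bA\bL\bK=\bC\bC_D^{-1}\bK$ is accretive if and only if $\bK^{-1}\bC_D^T\bC$ is.
Exchange the two diagonal entries of $\bH_*$, which preserves its determinant and Frobenius norm, and build $\bC$ as before.
The principal submatrix of $\bK^{-1}\bC_D^T\bC$ on the second coordinates is $\bar{\bK}^{-1}\bar{\bA}$.
It is congruent to $\bar{\bA}\bar{\bK}$, so \eqref{eqn:necessary} applies.
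\end{proof}

One may wonder whether $\lambda$ is an artifact of the Euclidean ball.
The first part of the next corollary shows that it also governs invariant sets of arbitrary shape.
The second part shows what is lost by confining each task error separately.
We call a set \emph{invariant} if it is forward invariant under $\dot{\be}=-\bA\bK\be$ for every $\bC\in\cC(\omega)$.

\begin{corollary}
\label{cor:tubes}
\begin{enumerate}
\item Let the gains be equal and all $m_a\ge2$. Let $M_l$ be the infimum of those $M$ for which a closed invariant set lies between the centered balls of radii $1$ and $M$. Then
\begin{equation*}
c\lambda^{-l/2}/l\le M_l\le\lambda^{-(l-1)/2}.
\end{equation*}
\item Put $\nu=(1-\omega^2)/(4\omega)$. If the product of the balls $\|\be_a\|\le\theta_a$, with $\theta_a>0$, is invariant, then
\begin{equation*}
k_l\theta_l\ge\nu(1+\nu^2)^{(l-2)/2}k_1\theta_1.
\end{equation*}
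\end{enumerate}
\end{corollary}
\begin{proof}
1) By \eqref{eqn:scaling} and Lemma \ref{lem:schwarz}, the ellipsoid $\|\bW_\kappa\be\|\le1$ is invariant.
This gives the upper bound.
Conversely, take a closed invariant set with radii $1$ and $M$.
Changing the sign of the second coordinate of every task turns $\bC_*$ into another element of $\cC(\omega)$.
The average of the two corresponding matrices $\bA$ acts on the first coordinates as $\bar{\bA}$ and decouples them from the rest.
The Lie product formula gives $\|e^{-t\bar{\bA}}\|\le M$ for $t\ge0$, and hence $\|(\bar{\bA}+y\bI)^{-1}\|\le M/y$ for $y>0$.
For large $l$, take $z_0=\kappa+1/l$ and $y=-\alpha(z_0)\ge c/l$.
Lemma \ref{lem:toeplitz} for $\alpha+y$ gives $M\ge yz_0^{-l}/2\ge c\kappa^{-l}/l$.
The remaining values of $l$ are covered by $M\ge1$.

2) Fix $a\ge2$, and let $\bv$ be the unit vector parallel to $(k_b\theta_b)_{b<a}$.
On the first coordinates of the first $a$ tasks, take
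\begin{equation*}
\bC=\begin{bmatrix}c_1\bI_{a-1}&\mathbf{0}\\c_3\bv^T&c_2\end{bmatrix},
\end{equation*}
where $c_1=\sqrt{(1+\omega)/2}$, $c_2=\sqrt\omega/c_1$, and $c_3=(1-\omega)/(2c_1)$.
Take the identity elsewhere.
Since $c_1^2+c_2^2+c_3^2=1+\omega$, the singular values are among $1$, $\sqrt\omega$, and $c_1$.
Consider the point with coordinates $(-\theta_1,\dots,-\theta_{a-1},\theta_a)$ and zeros elsewhere.
Invariance requires the $a$-th of these coordinates not to increase.
Since $c_1c_3/c_2^2=\nu$, this means $(k_a\theta_a)^2\ge\nu^2\sum_{b<a}(k_b\theta_b)^2$.
Induction on $a$ completes the proof.
\end{proof}

\section{Discrete Time}
\label{sec:discrete}

We now evaluate $\bu$ at the times $t_i=t_0+i\eta$ and hold its value in between.

\subsection{Contraction Factor}

Assume \ref{ass:gains} with $\rho>0$.
By $\|\bA\|\le1$ and \eqref{eqn:two_bounds},
\begin{equation}
\label{eqn:step}
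\|\be-\tau\bA\bK\be\|^2\le\|\be\|^2-\tau(2-\tau/\eta_*)Q(\be)
\end{equation}
for $\tau\ge0$.
Taking $\tau=\eta_*$ gives $\beta_l^2\le1-\rho\eta_*$.

The critical gains $k_a=k_1\lambda^{1-a}$ leave no margin in \eqref{eqn:coercivity}.
It suffices to enlarge the ratios near the two ends of the hierarchy, because the first tasks limit the rate and the last tasks limit the step.
Take $\varphi=\pi/2$ and
\begin{equation}
\label{eqn:schedule}
r_a=1-\kappa^{\min\{a,l-a\}},\qquad k_{a+1}=\frac{k_a}{\lambda r_a^2}.
\end{equation}
With $\Pi=\prod_{j\ge1}(1-\kappa^j)^{-4}<\infty$, we have
\begin{gather*}
\lambda^{1-a}\le k_a/k_1\le\Pi\lambda^{1-a},\\
\mu_a\ge\omega\max\{\kappa^{2a-1},\kappa^{2(l-a)+1}\}.
\end{gather*}
Hence $\rho\ge\omega\kappa k_1$ and $\eta_*\ge\omega\kappa^{2l-1}/(\Pi k_1)$.
It follows that
\begin{equation}
\label{eqn:product}
2(1-\beta_l)\ge\rho\eta_*\ge\omega^2\lambda^l/\Pi.
\end{equation}

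Conversely, suppose that $\|\bI-\eta\bA\bK\|\le\beta<1$ on $\cC(\omega)$.
Then $\bK$ is admissible, and the choice $\bC=\bI$ shows that $1-\beta\le\eta k_a\le2$ for all $a$.
Thus $\Gamma_l\le2/(1-\beta)$, and $1-\beta_l\le2/\Gamma_l$.

\subsection{Task Convergence}

Assume \ref{ass:gains} to \ref{ass:initial}, put $N=L_FM_R^2\theta$, and assume
\begin{assumption}
\item\label{ass:period} $\eta\le\eta_*/(1+2N)$.
\end{assumption}
Suppose that $\bq(t_i)\in\Theta$ and $\|\be(t_i)\|<\theta$, and let $0\le\tau\le\eta$.
Quantities without an argument are evaluated at $t_i$.
Taylor's formula for $\bff$ gives
\begin{equation*}
\|\be(t_i+\tau)\|\le\|\be-\tau\bA\bK\be\|+2\tau\psi+\tfrac12L_F\tau^2\|\bu\|^2,
\end{equation*}
and $\frac12\|\bu\|^2\le M_R^2(\psi^2+\|\bK\be\|^2)$.
For $\be\ne\mathbf{0}$, \eqref{eqn:step}, \eqref{eqn:two_bounds}, and \ref{ass:period} yield
\begin{align*}
&\|\be-\tau\bA\bK\be\|+L_FM_R^2\tau^2\|\bK\be\|^2\\
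&\le\|\be\|-\tau\left(1-\frac{(1+2N)\tau}{2\eta_*}\right)\frac{Q(\be)}{\|\be\|}
\le\left(1-\frac{\rho\tau}{2}\right)\|\be\|.
\end{align*}
The bound between the two ends is trivial for $\be=\mathbf{0}$.
Since $\rho\eta_*\le\mu_1^2\le1$, we also have $L_FM_R^2\tau\psi\le N\eta\rho/6\le1$.
Therefore
\begin{equation}
\label{eqn:discrete_bound}
\|\be(t_i+\tau)\|\le(1-\rho\tau/2)\|\be(t_i)\|+3\tau\psi(t_i).
\end{equation}
By \ref{ass:initial}, the right side is less than $\theta$.
So the segment from $\bq(t_i)$ to $\bq(t_{i+1})$ does not meet $\mathrm{bd}(\Theta)$, and the argument can be repeated at $t_{i+1}$.
No derivative of $\bC$, $\hat{\bJ}$, or $\bR$ was needed.
We have arrived at the following theorem.

\begin{theorem}
\label{thm:discrete}
Let $\omega\in(0,1)$ and $\lambda=\lambda(\omega)$.
\begin{enumerate}
\item There are $c_1,c_2>0$, depending only on $\omega$, such that
\begin{equation*}
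c_1\lambda^l\le1-\beta_l\le c_2\lambda^{l'}.
\end{equation*}
So, for tasks of dimension at least two, the largest $l$ with $\beta_l\le1-\epsilon$ is
\begin{equation*}
\frac{\log(1/\epsilon)}{\log(1/\lambda)}+O(1)\qquad(\epsilon\to0).
\end{equation*}
\item Under \ref{ass:gains} to \ref{ass:period}, the sampled joint trajectory stays in $\Theta$ and satisfies $\|\be\|<\theta$ and \eqref{eqn:discrete_bound}. If $\psi(t)\to0$, then $\be(t)\to\mathbf{0}$. With the gains \eqref{eqn:schedule}, \ref{ass:period} holds whenever $\rho\eta\le\omega^2\lambda^l/(\Pi(1+2N))$.
\end{enumerate}
\end{theorem}

\section{Preconditioning}
\label{sec:preconditioning}

In this section, $\omega$ is given by \eqref{eqn:omega}, so that $h=\log(1+w^2/m_\Theta^2)$.
From \eqref{eqn:lambda_dual} and $1/h=m_\Theta^2/w^2+1/2+o(1)$, we get
\begin{equation}
\label{eqn:excess}
\frac1\lambda-1\sim16e^{-\pi^2/2}\exp\left(-\frac{\pi^2m_\Theta^2}{w^2}\right)\qquad(w\to0).
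\end{equation}
A small $w$ is thus extremely effective.
On the other hand, $w$ should not be smaller than necessary, since $\|\bR^{-1}\|\le1/w$ is the bound that survives at singularities.

\subsection{Threshold of Preconditioning}

Let $l\to\infty$ with arbitrary task dimensions, and let $w$ vary so that
\begin{equation}
\label{eqn:regime}
w^2\log l/m_\Theta^2\to\chi\in(0,\infty).
\end{equation}
Then $h\log l\to\chi$ and $\log(1/\lambda)=l^{-\pi^2/\chi+o(1)}$.
For $\chi<\pi^2$, the bound $\Gamma_l\le\lambda^{1-l}$ gives $\Gamma_l\to1$.
For $\chi>\pi^2$, the same bound and \eqref{eqn:uniform} give $\log\Gamma_l=l^{1-\pi^2/\chi+o(1)}$.

We next bound $\beta_l$ from above.
Let $\chi<\pi^2$ and $\chi/(2\pi)<\varphi<\pi/2$.
By \eqref{eqn:zeta_bound},
\begin{equation*}
1-\zeta(\varphi)\le1-\kappa+2e^{-2\pi\varphi/h}=o(1/l).
\end{equation*}
Choose the equal gains $\eta k_a=\cos\varphi$.
By \eqref{eqn:scaling} and Lemma \ref{lem:schwarz},
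\begin{equation*}
\|\bI-\eta\bA\bK\|\le\zeta(\varphi)^{1-l}(\sin\varphi+1-\omega)\to\sin\varphi.
\end{equation*}
For $\chi\ge\pi^2$, we only use $\beta_l<1$.

For the lower bound, let $0<\varphi<\min\{\chi,\pi^2\}/(2\pi)$.
Take any gains with $\|\bI-\eta\bA\bK\|\le\beta\le1$ on $\cC(\omega)$, so that $\eta k_a\in[0,2]$.
There are $j\ge l/\lceil\log l\rceil$ tasks whose values $\eta k_a$ lie within $2/\log l$ of a common number $k\in[0,2]$.
We use the standard map of the disk onto a strip.
Since $|\mathrm{Re}\arctan z|<\pi/4$, the function
\begin{equation*}
d(z)=\omega^{1/4}\exp\left(\frac h\pi\arctan z\right)
\end{equation*}
satisfies $\sqrt\omega\le|d|\le1$ on the disk.
It has real coefficients, and $d(0)=\omega^{1/4}$.
Place $\bT_j(d)$ on the first coordinates of these $j$ tasks and the identity elsewhere.
This gives an element of $\cC(\omega)$ for which $\bA$ has the principal submatrix $d(0)\bT_j(d)$.
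Hence $\|\bI-k\bT_j(d)\|\le\beta+o(1)$.

Let $z=i\tanh(\pi\varphi/h)$, so that $d(z)=\omega^{1/4}e^{i\varphi}$.
Since $1-|z|=l^{-2\pi\varphi/\chi+o(1)}$ and $2\pi\varphi<\chi$, we have $|z|^j\to0$.
The sequence $(1,z,z^2,\dots)$ is an eigenvector, with eigenvalue $d(z)$, of the transposed infinite Toeplitz matrix of $d$, which is a contraction.
So its truncation $\bv=(1,z,\dots,z^{j-1})$ satisfies
\begin{equation*}
\|\bT_j(d)^T\bv-d(z)\bv\|\le\frac{|z|^j}{\sqrt{1-|z|^{2j}}}\|\bv\|=o(\|\bv\|).
\end{equation*}
Therefore $\beta\ge|1-ke^{i\varphi}|-o(1)\ge\sin\varphi-o(1)$, uniformly in the gains.
Letting $\varphi$ tend to the critical angle in both bounds, we obtain the last theorem.

\begin{theorem}
\label{thm:preconditioning}
Let $l\to\infty$ with arbitrary task dimensions, and assume \eqref{eqn:regime}.
\begin{enumerate}
\item If $\chi<\pi^2$, then $\Gamma_l\to1$ and $\beta_l\to\sin(\chi/(2\pi))$. The latter limit is approached with equal gains.
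\item If $\chi\ge\pi^2$, then $\beta_l\to1$.
\item If $\chi>\pi^2$, then $\log\Gamma_l=l^{1-\pi^2/\chi+o(1)}$.
\end{enumerate}
\end{theorem}

\subsection{Effect of Preconditioning}

The gains \eqref{eqn:old_gains} have bounded spread only if $w=O(m_\Theta/(l\sqrt m))$.
By Theorem \ref{thm:preconditioning}, $w$ need only stay a fixed factor below $\pi m_\Theta/\sqrt{\log l}$.
The two results certify different tubes, a product of balls in \cite{An2019b} and one ball here, and the difference is essential.
By Corollary \ref{cor:tubes}, an invariant product of equal balls needs the asymptotic gain ratio $\sqrt{1+\nu^2}$ or more.
As $w\to0$, this ratio exceeds one by about $w^4/(8m_\Theta^4)$, in contrast with \eqref{eqn:excess}.
Table \ref{tab:ratios} compares the three ratios.

\begin{table}[t]
\centering
\caption{Gain ratio per priority level (rounded)}
\label{tab:ratios}
\begin{tabular}{lcccc}
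\hline
$w/m_\Theta$&$1$&$2$&$3$&$\sqrt{99}$\\
$\omega$&$1/2$&$1/5$&$1/10$&$1/100$\\
\hline
\eqref{eqn:old_gains} with $m=20$, $\theta'\to\theta$&$7.32$&$21$&$43.4$&$446$\\
$\sqrt{1+\nu^2}$&$1.068$&$1.56$&$2.67$&$25.0$\\
$1/\lambda$&$1.0000105$&$1.035$&$1.246$&$6.76$\\
\hline
\end{tabular}
\end{table}

The constant $\Pi$ in Theorem \ref{thm:discrete} is large when $\omega$ is not small, so for hierarchies of practical length a fixed angle is preferable to \eqref{eqn:schedule}.
For example, let $w=m_\Theta$ and $\varphi=\pi/4$.
Then \ref{ass:gains} holds with the ratio $1/(1-\sqrt{1-\lambda})<1.0033$, and $\mu_a\ge1/4$.
For $100$ tasks of any dimensions, the gains differ by a factor less than $1.38$, with $\rho\ge k_1/4$ and $\eta_*\ge0.18/k_1$.
For $100$ planar tasks, the gains \eqref{eqn:old_gains} differ by a factor greater than $21^{99}$.

\section{Conclusion}
\label{sec:conclusion}

For the preconditioned PIK solution \eqref{eqn:pik} and tasks of dimension at least two, one priority level costs exactly the factor $1/\lambda(\omega)$ in gain, in the worst case over $\cC(\omega)$ and in the Euclidean norm.
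The same factor determines the best contraction per sampling step.
Thus the limit on the number of tasks observed in \cite{An2019b} is real under this criterion, but preconditioning pushes it out exponentially in $m_\Theta^2/w^2$.
When some tasks are scalar, we have only placed the growth rate of the least spread between $\lambda^{-1/2}$ and $\lambda^{-1}$.
This suffices for the threshold in $w$, but the exact rate in that case remains open.

\end{document}
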